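# An observable covariance bounds the Kaplan–Meier bias for totally positive censored sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inference from right-censored data usually assumes that the lifetime and the censoring time are independent, and iid observations cannot confirm this. We show that serial dependence changes the situation once independence is replaced by a sign condition: total positivity (MTP₂) of the lifetimes and censoring times of two consecutive units. On a fixed time interval, the asymptotic bias of the Kaplan–Meier estimator is then at most $\Delta/\phi$. Here $\Delta$ is an observable covariance, which vanishes for iid independent censoring, and $\phi$ is an observable measure of serial dependence. We find the exact identification bounds under three order conditions implied by total positivity, and prove that association alone gives no such control. For stationary associated sequences satisfying these conditions, with exponentially decaying covariances and some regularity, we construct confidence bands of width $O(\min\{1,(\Delta+n^{-1/2})/\phi\})$ and show that this order cannot be improved. Under smoothness assumptions we also obtain almost sure uniform bounds for conditional quantiles. They close at the usual kernel rate when $\Delta=0$ and $\phi$ is bounded away from zero.

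**Keywords:** Associated data, Conditional quantile, Dependent censoring, Partial identification, Total positivity.

**AMS Classification:** 62N01, 62G15, 62G20, 60E15

## 1. Introduction

Let $\{(X_i,T_i,C_i),\,i\in\mathbb Z\}$ be a strictly stationary sequence, in which unit $i$ has a covariate $X_i\in\mathbb R^d$, a lifetime $T_i>0$ and a censoring time $C_i>0$. For $0\le i\le n$ one records only $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=1_{\{T_i\le C_i\}}$. The targets are the survival function $S(t|x)=P(T_0>t\,|\,X_0=x)$ and, for $p\in(0,1)$, the conditional quantile
$$\xi_p(x)=\inf\{t:S(t|x)\le 1-p\}.$$

For iid data, nonparametric estimation of these quantities was studied by Beran [1], Dabrowska [5] and Ould Saïd [21]. Cai and Roussas [3] treated the Kaplan–Meier estimator under association. Djelladj and Tatachak [8] gave a strong uniform rate for a kernel estimator of $\xi_p$ with associated data. They take the $C_i$ to be iid and independent of everything else, in order to make the model identifiable.

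An assumption of this kind cannot be checked on iid pairs. Tsiatis [24] showed that every observed law is compatible with independence, and Peterson [22] found the wide range of survival functions that remain possible without it. One response is to specify the dependence, or a range for it, through a hazard ratio or a copula (Slud and Rubinstein [23], Zheng and Klein [26], Fan and Liu [12]). Another is to impose a structural or parametric model (Heckman and Honoré [15], Czado and Van Keilegom [4], D'Haen *et al.* [6]). Recent bounds under model restrictions appear in Willems *et al.* [25] and Gueye *et al.* [14].

Two lines of work are closest to ours. For clustered data, Huang and Wolfe [16] and Huang *et al.* [17] used the other members of a cluster to model and to test informative censoring. For missing outcomes, D'Haultfœuille [7] obtained identification from an instrument under a completeness condition (see also Li *et al.* [19]). He also obtained bounds for the means of certain functions of the outcome under monotonicity conditions. Our condition O3 below is of his type.

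Two notions of positive dependence will be compared. A family is *associated* (Esary *et al.* [10]) if bounded nondecreasing functions of finitely many of its members have nonnegative covariances. A density $f$ is *MTP₂* if $f(y\vee z)f(y\wedge z)\ge f(y)f(z)$ for all $y,z$. The second property implies the first. It also has a transitivity property (Fallat *et al.* [11]), which suggests our approach: if censoring depends on the lifetime, and the lifetime depends on a neighbour, then the neighbour must show a trace of it.

We prove a quantitative form of this idea. Let $S^*$ be the limit of the Kaplan–Meier estimator. Under total positivity of two consecutive units,
$$0\le S^*(t)-S(t)\le \Delta/\phi\tag{1.1}$$
on a fixed interval. The number $\Delta$ is the covariance between the inverse-probability weight of a unit and the indicator that its predecessor remained under observation beyond a given time. The number $\phi$ compares this indicator between longer-lived and shorter-lived units. Both are determined by the observed law, and $\Delta=0$ in the model of [8]. So when $\phi>0$ the data can confirm that the Kaplan–Meier estimator is right. No copula, sensitivity parameter or completeness condition is used.

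The inequality $S\le S^*$ under positive dependence is classical; see [23]. To our knowledge the opposite bound in (1.1), its sharp form and the resulting optimal bands are new.

Section 2 defines the observable quantities and their estimators. Section 3 states the assumptions and results. Section 4 describes examples, and Section 5 contains the proofs.

## 2. Notations and estimators

Fix $0<\sigma<\tau$. Consider first one triple $(W,T,C)$, where $W\in[0,1]$ is observed together with $(Y,\delta)$. We call $W$ the *witness*. Put
$$R(t)=P(Y>t),\qquad N_j(t)=P(Y\le t,\delta=j),\qquad M(t)=E(W;\,Y\le t,\delta=1).$$
We always assume that $N_0,N_1$ are continuous, that $N_1$ is strictly increasing on $[0,\tau]$, and that $R(\tau)>0$. The Kaplan–Meier limits for the lifetime and the censoring time are
$$S^*(t)=\exp\Big(-\int_0^t\frac{dN_1}{R}\Big),\qquad G^*(t)=\exp\Big(-\int_0^t\frac{dN_0}{R}\Big).$$
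They satisfy
$$S^*G^*=R,\qquad dN_1=-G^*dS^*,\qquad dN_0=-S^*dG^*.\tag{2.1}$$
The inverse-probability weight
$$\omega=\frac{\delta 1_{\{Y\le\tau\}}+1_{\{Y>\tau\}}}{G^*(Y\wedge\tau)}$$
has mean one by (2.1). The quantities in (1.1) are
$$\Delta=\operatorname{Cov}(\omega,W),\qquad \phi=S^*(\tau)\big\{E(W|Y>\tau)-E(W|\sigma<Y\le\tau,\delta=1)\big\}.$$

Let $b(t)=E(W|Y=t,\delta=1)$ for $t\le\tau$, and $b(t)=E(W|Y>\tau)$ for $t>\tau$. Let $T^\tau=T$ if $T\le\tau$, and $T^\tau=\infty$ otherwise. We say that the triple is **ordered** if the following conditions hold.

- **O1.** The function $b$ has a nondecreasing version on $(0,\infty)$. We use the left-continuous one.
- **O2.** For $N_0$-almost every $u\le\tau$, the function $B_u(t)=P(T>t\,|\,C=u,T>u)\,S^*(u)/S^*(t)$ is nonincreasing on $[u,\tau]$.
- **O3.** On the event $\{C<T,\ C\le\tau\}$, we have $E(W|C,T^\tau)\le b(T)$ a.s.

Condition O1 concerns only the observed law. Condition O2 says that censored units fail at least as fast as those still under observation. Condition O3 says that, for a given lifetime, censored units do not have a larger mean witness.

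Write $db$ for the Stieltjes measure of $b$, which is carried by $(0,\tau]$. Define
$$\Phi(t)=\int_{[t,\tau]}S^*\,db,\qquad r(u)=b(u)+\frac{\Phi(u)}{S^*(u)}-E(W|Y=u,\delta=0).$$
Thus $r(u)$ is the amount by which the mean witness of the units censored at $u$ falls short of the Kaplan–Meier prediction.

For the sequence we fix $s_0>0$ and use
$$W_i=1_{\{Y_{i-1}>s_0\}}.$$
All the definitions above are applied to the law of $(W_0,T_0,C_0)$ given $X_0=x$. Let $k$ be a kernel and $h=h_n$ a bandwidth. Let $\pi_1,\dots,\pi_n$ be weights proportional to $k((x-X_i)/h)$ with sum one. Without covariates, take $\pi_i=1/n$. With $R_n(u)=\sum_j\pi_j1_{\{Y_j\ge u\}}$, set
$$S_n^*(t)=\exp\Big(-\sum_{i:\,Y_i\le t}\frac{\pi_i\delta_i}{R_n(Y_i)}\Big),$$
and define $G_n^*$ in the same way with $1-\delta_i$. Let $\omega_{i,n}$ be the weight of unit $i$ computed with $G_n^*$, and put
$$\Delta_n=\sum_{i=1}^n\pi_i(\omega_{i,n}-1)W_i .$$
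Let $\phi_n$ be $S_n^*(\tau)$ times the difference of the two $\pi$-weighted means that correspond to those in $\phi$. In these estimators $0/0=0$.

Given a tolerance $\varepsilon_n>0$, the proposed bounds are
$$S_n^+(t)=\min\{1,S_n^*(t)+\varepsilon_n\},\qquad S_n^-(t)=\max\Big\{0,\ S_n^*(t)-\varepsilon_n-\frac{\Delta_n+\varepsilon_n}{\phi_n-\varepsilon_n}\Big\},$$
with $S_n^-=0$ when $\phi_n\le\varepsilon_n$. The quantile bounds are
$$\xi^\pm_{p,n}(x)=\inf\{t\in[0,\sigma]:S_n^\pm(t|x)\le1-p\},\qquad\inf\emptyset=\sigma .$$

## 3. Assumptions and main results

Below, $c$ denotes a positive constant that may change from line to line. A ratio with denominator $\Phi(t)=0$ or $\phi=0$ is read as $+\infty$. Let $\Omega\subset\mathbb R^d$ be compact, and let $\gamma_0,\gamma,a>0$.

**A1.** The sequence $(X_i,T_i,C_i)$ is strictly stationary, square integrable and associated. The covariance of any coordinate of unit $0$ with any coordinate of unit $j$ is at most $\gamma_0e^{-\gamma|j|}$. The variables $T_0$, $C_0$ and $T_0-C_0$ have densities bounded by $\gamma_0$.

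**A2.** For every $x\in\Omega$, the triple $(W_0,T_0,C_0)$ given $X_0=x$ is ordered. Moreover $R(\tau|x)\ge a$ and $N_1(\tau|x)-N_1(\sigma|x)\ge a$.

**A3.** The density $l$ of $X_0$ is at least $a$ on $\Omega$. The functions $l$, $lN_0$, $lN_1$, $lM$, $lE(W_0|X_0=\cdot)$ and $lE(W_01_{\{Y_0>\tau\}}|X_0=\cdot)$ have derivatives of orders $0,1,2$ in $x$ that are bounded near $\Omega$, uniformly in $t\le\tau$. The densities of $(X_0,X_j)$, $j\ge1$, are uniformly bounded.

**A4.** The kernel $k$ is a symmetric, compactly supported Lipschitz density. Moreover $h^d\log n\to0$ and $nh^d/\log^3n\to\infty$.

**3.1. Remark.** No independence between lifetimes and censoring times is assumed. Assumptions A1, A3 and A4 serve to control the sampling error. Identification rests on A2, for which the next proposition gives a sufficient condition. In the sequence it is applied with $V=(T_{-1},C_{-1})$, conditionally on $X_0$.

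**3.2. Proposition.** *Let $(T,C,V)$ have a strictly positive MTP₂ density on $(0,\infty)^2$ times a product of intervals, with everywhere finite marginal densities. Let $W\in[0,1]$ be a nondecreasing function of $V$. Then $(W,T,C)$ is ordered.*

The main result concerns the law of one triple. It also applies to iid data in which $W$ is an additional covariate.

**3.3. Theorem.** *Let $(W,T,C)$ be ordered, and let $S(t)=P(T>t)$.*

*(i) For $0<t\le\tau$ we have $S_-(t)\le S(t)\le S^*(t)$, where*
$$S_-(t)=S^*(t)\Big[1-\int_0^t\min\Big\{\frac1{S^*(u)},\frac{r(u)}{\Phi(t)}\Big\}\,dN_0(u)\Big].$$

*(ii) The function $r$ is nonnegative $N_0$-a.e., and $\int_0^\tau r\,dN_0=\Delta$. Consequently*
$$0\le S^*(t)-S(t)\le S^*(t)\,\frac{\Delta}{\Phi(t)}\qquad(0<t\le\tau),$$
*and (1.1) holds for $t\le\sigma$.*

*(iii) If $\Delta=0$ and $\Phi(t)>0$, then $S=S^*$ on $[0,t]$. If $C$ is independent of $(T,W)$, then $\Delta=0$.*

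*(iv) Suppose that $W\in\{0,1\}$, and fix $t\in(0,\tau]$. Every number in $[S_-(t),S^*(t)]$ equals $P(T'>t)$ for some ordered triple $(W',T',C')$ with the same observed law.*

When $\Phi(t)=0$, (2.1) gives $S_-(t)=R(t)$, which is Peterson's lower bound. So a witness related to the lifetime is needed. The next result shows that association cannot replace total positivity, however strong the serial dependence is.

**3.4. Proposition.** *Let A1 hold, and let $E_i$ be iid standard exponential variables independent of the sequence. For $\lambda>0$ put $T_i'=\min(T_i,C_i+E_i/\lambda)$. Then $(X_i,T_i',C_i)$ satisfies A1 with a larger $\gamma_0$ and yields exactly the same observations. Moreover $P(T_0'>t|X_0=x)\to R(t|x)$ as $\lambda\to\infty$.*

We now turn to inference, first without covariates. Let $\mathcal P$ be the class of laws satisfying A1 and A2 with given $\gamma_0,\gamma,a$.

**3.5. Theorem.** *For every $\alpha\in(0,1)$ there is a constant $A$, depending only on $\alpha,\gamma_0,\gamma,a,\tau$, with the following property. Let $\varepsilon_n=A/\sqrt n$. For every $n\ge2$ and every law in $\mathcal P$, with probability at least $1-\alpha$,*
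$$S_n^-(t)\le S(t)\le S_n^+(t)\quad\text{and}\quad S_n^+(t)-S_n^-(t)\le\min\Big\{1,\ 6\,\frac{\Delta+\varepsilon_n}{\phi}\Big\}\tag{3.1}$$
*simultaneously for all $t\in[0,\sigma]$.*

Both terms in this width are necessary, even at a single time and even when the whole sequence is MTP₂.

**3.6. Theorem.** *Let $\gamma\le\log2$, let $\gamma_0$ be large enough and let $a$ be small enough. Fix $t\in(0,\sigma]$. For every $\rho\in(0,1/2]$ and $\zeta\in[0,1]$ there is an MTP₂ law $P\in\mathcal P$ with $\phi\asymp\rho$ and $\Delta\asymp\rho\zeta$ that has the following property. If an interval $I_n$, computed from the observations, covers $S(t)$ with probability at least $7/8$ under every MTP₂ law in $\mathcal P$, then*
$$P\Big(|I_n|\ge c\min\Big\{1,\frac{\Delta+n^{-1/2}}{\phi}\Big\}\Big)\ge\frac12 .$$
*The constants depend only on $t,\sigma,\tau,s_0$. For $\zeta=0$, the censoring times under $P$ are iid and independent of the lifetimes.*

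With covariates, put $r_n=h^2+\sqrt{\log n/(nh^d)}$.

**3.7. Theorem.** *Under A1–A4 there is a constant $A$ such that the following holds for $\varepsilon_n=Ar_n$. Almost surely, for all large $n$, the conditional version of (3.1) holds simultaneously for all $x\in\Omega$ and $t\in[0,\sigma]$.*

**3.8. Corollary.** *Suppose also that, for some $f_0>0$ and all $x\in\Omega$, the interval $[\xi_p(x)-f_0,\xi_p(x)+f_0]$ lies in $[0,\sigma]$ and the conditional density of $T_0$ is at least $f_0$ on it. Then almost surely, for all large $n$ and all $x\in\Omega$,*
$$\xi^-_{p,n}(x)\le\xi_p(x)\le\xi^+_{p,n}(x),\qquad \xi^+_{p,n}(x)-\xi^-_{p,n}(x)\le c\,\frac{\Delta(x)+r_n}{\phi(x)}.$$

**3.9. Remark.** Suppose that censoring is iid and independent, and that $\inf_\Omega\phi>0$. The bounds then close at rate $r_n$, the kernel part of the rate in [8]. The procedure does not know that censoring is independent, and it stays valid under A2 when it is not. Likewise, Theorem 3.5 can certify a bias below a level $e$ with $n$ of order $(\phi e)^{-2}$ observations.

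**3.10. Remark.** Conditions O2 and O3 are assumptions on unobserved quantities. What is gained is that they are inequalities, whereas independence is an equality. Theorem 3.3(iv) is exact sharpness among ordered triples. Among MTP₂ sequences we prove sharpness only up to a constant. The constant $A$ depends on the constants in the assumptions, and we do not address its calibration from data.

## 4. Study of examples

### 4.1. Description of the models

We use the following facts from Karlin and Rinott [18]. Products and marginals of MTP₂ functions are MTP₂. A positive function is MTP₂ if it is so in each pair of variables. An MTP₂ vector is associated. Finally, the conditional mean of a nondecreasing function of an MTP₂ vector, given some of its coordinates, is nondecreasing in those coordinates.

**a) Dynamic frailty.** Let $\Theta_i$ be a stationary real Markov chain whose transition density is MTP₂. Given the chain, let all times be independent, with hazards $e^{-\Theta_i}\lambda_T(t)$ for $T_i$ and $e^{-\beta\Theta_i}\lambda_C(t)$ for $C_i$, where $\beta\ge0$. The sequence is MTP₂ for any such chain and any positive baseline hazards.

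**b) Autoregression.** Let $X_i,e_i,e_i'$ be independent standard normal variables, and set
$$\log T_i=\beta_1\log T_{i-1}+\beta_2X_i+e_i,\qquad\log C_i=\beta_3\log T_i+\beta_4X_i+e_i',$$
with $0<\beta_1<1$ and $\beta_2,\beta_3,\beta_4\ge0$. The sequence is associated, being a nondecreasing function of independent variables. Given $X_0$, the density of $(C_{-1},T_{-1},T_0,C_0)$ is a product of MTP₂ factors along this chain. Proposition 3.2 applies, and $\phi(x)>0$ because $b$ is strictly increasing on $(0,\tau]$.

**c) An explicit family.** This family will give Theorem 3.6. For $\eta\in[0,1]$, let
$$f_\eta(t,v)\propto\exp\{-t-v-\eta(t-v)^2\},\qquad t,v>0,$$
be a density for $(T,C)$. As in Freund's model [13], the variables $Y$, $\delta$ and $Z=|T-C|$ are independent. Here $Y$ is exponential with rate $2$, $\delta$ is a fair coin, and $Z$ has density proportional to $e^{-z-\eta z^2}$. The law $Q$ of $(Y,\delta)$ therefore does not depend on $\eta$.

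Put $m_\eta=E_\eta e^{-Z}$ and $S_\eta(t)=P_\eta(T>t)$. We have $\frac d{d\eta}E_\eta g(Z)=-\operatorname{Cov}_\eta(g(Z),Z^2)$ and $T=Y+(1-\delta)Z$. Hence, by monotonicity and compactness,
$$\frac{dm_\eta}{d\eta}\asymp1,\qquad-\frac{\partial S_\eta(t)}{\partial\eta}\asymp1\qquad(0\le\eta\le1)\tag{4.1}$$
for fixed $t>0$. Also $m_0=1/2$ and $m_1<1$.

For $\zeta\in[0,1]$ and $\zeta/2\le\eta\le\zeta$, define
$$\chi(t,v)=e_0\Big\{\frac{1+m_\zeta}3-\kappa_1e^{-t}-\kappa_2e^{-v}\Big\},\qquad\kappa_1=\frac{1-m_\eta m_\zeta}{1-m_\eta^2},\quad\kappa_2=\frac{m_\zeta-m_\eta}{1-m_\eta^2},$$
where $e_0\le1/8$ is a small absolute constant. Then $|\chi|\le1/4$. Since $\kappa_1+\kappa_2m_\eta=1$ and $\kappa_1m_\eta+\kappa_2=m_\zeta$,
$$E_\eta(\chi|Y,\delta)=e_0\Big\{\frac{1+m_\zeta}3-e^{-Y}\big(\delta+m_\zeta(1-\delta)\big)\Big\}=:\bar\chi_\zeta(Y,\delta).\tag{4.2}$$
This function has mean zero under $Q$.

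Let $\Theta_i\in\{-1,1\}$ be the stationary symmetric Markov chain with $E\Theta_0\Theta_1=\rho\in(0,1/2]$. Given this chain, let the pairs $(T_i,C_i)$ be independent with densities $f_\eta\cdot(1+\Theta_i\chi)$. Call the resulting law $P_{\rho,\zeta,\eta}$.

### 4.2. Exact results for the third model

**4.1. Lemma.** *The law $P_{\rho,\zeta,\eta}$ is MTP₂, and it belongs to $\mathcal P$ for the constants of Theorem 3.6. Its survival function is $S_\eta$. The law of the observed sequence depends only on $(\rho,\zeta)$. Moreover $\phi\asymp\rho$ and $\Delta\asymp\rho\zeta$.*

*Proof.* The function $\chi$ is nondecreasing in both arguments, and so is $(1+\chi)/(1-\chi)$. By (4.1), $0\le\kappa_2\le c\eta$, and $0<\kappa_1\le1$. Thus, for $e_0$ small enough,
$$\partial_t\partial_v\log\{f_\eta(1\pm\chi)\}\ge2\eta-2e_0^2\kappa_2\ge0 .$$
Each factor in the joint density of the $(\Theta_i,T_i,C_i)$ is therefore MTP₂. Summing out the $\Theta_i$ preserves this property.

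The marginal density of $(T_0,C_0)$ is $f_\eta\le ce^{-t-v}$, and the covariances at lag $j$ are at most $c\rho^{|j|}$. With Proposition 3.2, this gives A1 and A2. By (4.2), given the chain the observations are independent with $Q$-densities $1+\Theta_i\bar\chi_\zeta$. These do not involve $\eta$.

Two consecutive observations have $Q\otimes Q$-density $1+\rho\,\bar\chi_\zeta\otimes\bar\chi_\zeta$. Hence
$$E(W_0|Y_0,\delta_0)=EW_0+\rho\mu\bar\chi_\zeta(Y_0,\delta_0),\qquad\mu=\tfrac13e_0(1+m_\zeta)(e^{-2s_0}-e^{-3s_0}).$$
Since $S^*(t)=G^*(t)=e^{-t}$, integration gives
$$\Delta=\tfrac16\rho\mu e_0(1-e^{-2\tau})(2m_\zeta-1),$$
$$\phi=\rho\mu e_0e^{-\tau}\Big\{E(e^{-Y}|\sigma<Y\le\tau)-\tfrac13(1+m_\zeta)e^{-\tau}\Big\}.$$
The last bracket lies in $[e^{-\tau}/3,1]$, and $2m_\zeta-1\asymp\zeta$ by (4.1). □

## 5. Auxiliary results and proofs

**Proof of Proposition 3.2.** Let $f$ be the density of $(T,C)$. It is MTP₂, and $g(t,v)=E(W|T=t,C=v)$ is nondecreasing in both arguments. The law of $C$ given $\{T=t,C>v\}$ increases with $t$ and $v$ in the likelihood ratio order. So $\bar g(t,v)=E(W|T=t,C>v)$ is nondecreasing in both arguments. By symmetry, $E(W|T>\tau,C=v)$ is nondecreasing in $v$.

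For $t\le\tau$, a version of $b(t)$ is $\bar g(t,t)$, which is nondecreasing. It is at most $\bar g(t',\tau)$ for every $t'>\tau$. Averaging over $t'$ gives $\bar g(t,t)\le E(W|Y>\tau)$. This proves O1.

For $u<t\le\tau$ we have $g(t,u)\le\bar g(t,t)$. For $u\le\tau$ we have $E(W|T>\tau,C=u)\le E(W|T>\tau,C>\tau)$. Passing to the left-continuous version changes $b$ at countably many points, which $T$ avoids almost surely. This proves O3.

Finally, let $u<t$. For $s,v>t$ we have $f(t,u)f(s,v)\ge f(s,u)f(t,v)$. Integration over $s,v>t$ gives
$$\frac{f(t,u)}{\int_t^\infty f(s,u)\,ds}\ge\frac{\int_t^\infty f(t,v)\,dv}{R(t)} .$$
The left side is the hazard of $T$ given $C=u$, and the right side is the hazard of $S^*$. This proves O2. □

**Proof of Theorem 3.3.** We start from the decomposition behind Efron's self-consistency equation [9]:
$$S(t)=R(t)+\int_0^tP(T>t|C=u,T>u)\,dN_0(u).$$
By (2.1), $\int_0^tdN_0/S^*=1-G^*(t)$. Therefore
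$$S(t)=S^*(t)\Big[1-\int_0^t\frac{1-B_u(t)}{S^*(u)}\,dN_0(u)\Big].\tag{5.1}$$
Since $B_u(u)=1$, O2 gives $0\le B_u\le1$. Hence $S\le S^*$.

*(i)* By left continuity, $b(T)=b(u)+\int_{[u,\tau]}1_{\{T>s\}}\,db(s)$ whenever $T>u$. Thus
$$E\{b(T)|C=u,T>u\}=b(u)+\frac1{S^*(u)}\int_{[u,\tau]}B_uS^*\,db.\tag{5.2}$$
By O3, the left side is at least $E(W|Y=u,\delta=0)$. Inserting this in the definition of $r$ yields, for almost every $u$ and all $t\in[u,\tau]$,
$$S^*(u)\,r(u)\ge\int_{[u,\tau]}(1-B_u)S^*\,db\ge(1-B_u(t))\,\Phi(t).\tag{5.3}$$
The last step uses O1 and O2: the measure $db$ is nonnegative, and $1-B_u$ is nonnegative and nondecreasing. So
$$1-B_u(t)\le\min\{1,\ S^*(u)r(u)/\Phi(t)\},$$
and (5.1) proves (i).

*(ii)* Inequality (5.3) shows that $r\ge0$. Let $T^*$ have survival function $S^*$ on $[0,\tau]$, with its remaining mass at $\tau+1$. Then
$$b(u)+\Phi(u)/S^*(u)=E\{b(T^*)|T^*>u\}.$$
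By Fubini's theorem and (2.1),
$$\int_0^\tau E\{b(T^*)|T^*>u\}\,dN_0(u)=E\big[b(T^*)\{1-G^*(T^*\wedge\tau)\}\big].$$
Again by (2.1), $Eb(T^*)=E(\omega W)$ and
$$E\{b(T^*)G^*(T^*\wedge\tau)\}=M(\tau)+E(W;Y>\tau).$$
Subtracting $E(W;Y\le\tau,\delta=0)$ gives
$$\int_0^\tau r\,dN_0=E(\omega W)-EW=\Delta .$$
Together with (i), this proves the displayed bound in (ii). For $t\le\sigma$, O1 gives
$$\Phi(t)\ge S^*(\tau)\{E(W|Y>\tau)-b(t)\}\ge\phi\ge0,$$
and (1.1) follows.

*(iii)* The first claim follows from (ii), because $\Phi$ is nonincreasing. If $C$ is independent of $(T,W)$, then $G^*$ is the survival function of $C$ on $[0,\tau]$. So $E(\omega|T,W)=1$ and $\Delta=0$.

*(iv)* Fix $\lambda\in[0,1]$. Put $q_u=\lambda\min\{1,S^*(u)r(u)/\Phi(t)\}$ for $u<t$, and $q_u=0$ for $u\ge t$. Leave the law of the triple unchanged outside $\{C<T,C\le\tau\}$. On that event keep the sub-distribution $N_0$ of the censoring time. Given $C'=u$, draw $T'>u$ with survival function
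$$B'_u(s)\,S^*(s)/S^*(u),\qquad B'_u(s)=1-q_u1_{\{s\ge t\}},\qquad u\le s\le\tau,$$
and put the remaining mass at $\tau+1$. Condition O2 holds.

Write $b_0(u)=E(W|Y=u,\delta=0)$. By (5.2), the conditional mean of $b(T')$ is
$$\bar b(u)=b_0(u)+r(u)-q_u\Phi(t)/S^*(u)\ge b_0(u).$$
Given $C'=u$ and $T'$, let $W'=1$ with probability $b(T')b_0(u)/\bar b(u)$, taken as zero if $\bar b(u)=0$. This probability is at most $b(T')$, so O3 holds. Its mean over $T'$ is $b_0(u)$. Since the witness is binary, the observed law is unchanged, and O1 holds too. By (5.1),
$$P(T'>t)=(1-\lambda)S^*(t)+\lambda S_-(t).\qquad\square$$

The remaining proofs use the Lipschitz form of Newman's inequality ([20]; [2, Theorem 5.3, p. 89]). If $Z_1,\dots,Z_m$ are associated and square integrable, and $F,G$ have partial Lipschitz constants $\mathrm{Lip}_i(F)$, $\mathrm{Lip}_j(G)$, then
$$|\operatorname{Cov}(F(Z),G(Z))|\le\sum_{i,j}\mathrm{Lip}_i(F)\,\mathrm{Lip}_j(G)\operatorname{Cov}(Z_i,Z_j).\tag{5.4}$$

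**Proof of Proposition 3.4.** The variable $T_i'$ is a nondecreasing Lipschitz function of $(T_i,C_i,E_i)$. So association is preserved, and (5.4) gives the covariance decay. The density of $T_0'$ is at most $2\gamma_0$. That of $T_0'-C_0=\min(T_0-C_0,E_0/\lambda)$ is at most $\gamma_0+\lambda$. Since $E_i>0$, we have $\min(T_i',C_i)=Y_i$ and $1_{\{T_i'\le C_i\}}=\delta_i$. Finally $T_0'\downarrow Y_0$ as $\lambda\to\infty$, and $R$ is continuous. □

Let $D_i$ be a fixed Boolean combination of the seven events
$$\{T_i\le t\},\ \{C_i\le t\},\ \{T_i\le t'\},\ \{C_i\le t'\},\ \{T_i\le C_i\},\ \{T_{i-1}\le s_0\},\ \{C_{i-1}\le s_0\}.$$
Put $U_i=k((x-X_i)/h)1_{D_i}$, where $1/n\le h\le1$. Without covariates, put $U_i=1_{D_i}$.

**5.1. Lemma.** *Assume A1, and let $k$ be bounded and Lipschitz. For each $q\ge1$ there is $c_q$, not depending on $n\ge2$, $x,t,t'$ or $h$, with the following property. If $\operatorname{Var}(U_1+\dots+U_m)\le\nu m$ for all $m\le c_q\log n$, then for all $z\ge1$,*
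$$P\Big(\Big|\sum_{i=1}^n(U_i-EU_i)\Big|>c_q\big(\sqrt{n\nu z}+z\log n\big)\Big)\le4e^{-z}+c_qn^{-q}.$$
*Without covariates, we also have $|\operatorname{Cov}(U_0,U_j)|\le ce^{-\gamma|j|/3}$.*

*Proof.* Replace each of the seven indicators by a linear ramp across a strip of width $\epsilon$, and extend the Boolean function multilinearly. By the density bounds in A1, the resulting variable $\tilde U_i$ differs from $U_i$ with probability at most $c\epsilon$. Without covariates, (5.4) gives
$$|\operatorname{Cov}(U_0,U_j)|\le c\epsilon+c\epsilon^{-2}e^{-\gamma|j|}.$$
The choice $\epsilon=e^{-\gamma|j|/3}$ proves the last assertion.

For the first assertion take $\epsilon=n^{-q-1}$. With probability at least $1-cn^{-q}$, the two centred sums differ by at most $c$. The partial Lipschitz constants of $\tilde U_i$ are at most $cn^{q+1}$.

Cut $\{1,\dots,n\}$ into consecutive blocks of length $\ell=\lceil(3q+4)\gamma^{-1}\log n\rceil$, the last possibly shorter. Let $\Sigma$ be the centred sum of the $\tilde U_i$ over the odd blocks. Let $\Sigma^*$ be the sum of independent copies of its block sums. Different odd blocks involve units at distance at least $\ell$. Separating the blocks one at a time and applying (5.4) to real and imaginary parts, we get
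$$|Ee^{\mathrm i\theta\Sigma}-Ee^{\mathrm i\theta\Sigma^*}|\le c\theta^2n^{2q+4}e^{-\gamma\ell}\le c\theta^2n^{-q}.$$
Choose a smooth function $\psi$ with $1_{[-1,1]}\le\psi\le1_{[-2,2]}$. Fourier inversion gives, for $y\ge1$,
$$P(|\Sigma|>2y)\le1-E\psi(\Sigma/y)\le P(|\Sigma^*|>y)+cn^{-q}.$$
The block sums are bounded by $c\ell$, and their variances add up to at most $2n\nu+c$. Bernstein's inequality bounds $P(|\Sigma^*|>y)$ by $2e^{-z}$ for $y=c(\sqrt{n\nu z}+\ell z)$. The even blocks are treated in the same way. □

Let $\mathcal E_n$ be the largest absolute error of the $\pi$-weighted empirical versions of the following quantities: $N_0(t)$, $N_1(t)$ and $M(t)$ for $t\le\tau$, together with $EW$ and $E(W;Y>\tau)$.

**5.2. Lemma.** *Under A2 there is $c_a$, depending only on $a$, such that (3.1) holds whenever $\mathcal E_n\le a/4$ and $c_a\mathcal E_n\le\varepsilon_n$.*

*Proof.* Denote empirical versions by a subscript $n$. On $[0,\tau]$ we have $|R_n-R|\le2\mathcal E_n$ and $R_n\ge a/2$. Write
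$$\int_0^t\frac{dN_{j,n}}{R_n}-\int_0^t\frac{dN_j}R=\int_0^t\Big(\frac1{R_n}-\frac1R\Big)dN_{j,n}+\int_0^t\frac{d(N_{j,n}-N_j)}R .$$
The first term is at most $4\mathcal E_n/a^2$ in absolute value. Since $1/R$ is monotone, integration by parts bounds the second by $2\mathcal E_n/a$. Both integrals on the left lie in $[0,2/a]$. Hence $S_n^*$ and $1/G_n^*$ have uniform errors at most $c\mathcal E_n$.

The same decomposition, applied to
$$\Delta=\int_0^\tau\frac{dM}{G^*}+\frac{E(W;Y>\tau)}{G^*(\tau)}-EW,$$
gives $|\Delta_n-\Delta|\le c\mathcal E_n$. The two denominators in $\phi$ are at least $a$, and their errors are at most $a/2$. So $|\phi_n-\phi|\le c\mathcal E_n$. Choose $c_a$ so that the errors of $S_n^*$, $\Delta_n$ and $\phi_n$ are all at most $\varepsilon_n$.

Then $S\le S^*\le S_n^+$. If $\phi_n>\varepsilon_n$, we have $(\Delta_n+\varepsilon_n)/(\phi_n-\varepsilon_n)\ge\Delta/\phi$, and (1.1) gives $S_n^-\le S$. Otherwise $S_n^-=0$.

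If $\phi\ge4\varepsilon_n$, then $\phi_n-\varepsilon_n\ge\phi/2$. Since $\phi\le1$, the width is at most
$$2\varepsilon_n+2(\Delta+2\varepsilon_n)/\phi\le6(\Delta+\varepsilon_n)/\phi .$$
If $\phi<4\varepsilon_n$, the width is at most $1\le4\varepsilon_n/\phi$. □

**Proof of Theorem 3.5.** Consider the increment of $N_0$, $N_1$ or $M$ over a dyadic subinterval of $(0,\tau]$ of length $\tau2^{-j}$, where $0\le j\le\lceil\log_2n\rceil$. The corresponding event $D_0$ has probability at most $c2^{-j}$. Thus
$$|\operatorname{Cov}(U_0,U_m)|\le c\min\{2^{-j},e^{-\gamma|m|/3}\},$$
and Lemma 5.1 applies with $\nu=c2^{-j/2}$.

Use it with $q=2$ and with $z+2j$ in place of $z$, and take a union bound over the intervals. Outside an event of probability $ce^{-z}+c/n$, the error at every point of the finest grid is at most
$$\frac cn\sum_{j\le\lceil\log_2n\rceil}\Big\{2^{-j/4}\sqrt{n(z+2j)}+(z+2j)\log n\Big\}\le\frac{cz}{\sqrt n}.$$
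By monotonicity, passing to all $t\le\tau$ adds at most $c/n$. The two scalar means are handled by Lemma 5.1 directly. Therefore
$$P(\mathcal E_n>cz/\sqrt n)\le ce^{-z}+c/n .$$
Fix $z$ large. For $n$ beyond some $n_0$, this probability is at most $\alpha$ and $cz/\sqrt n\le a/4$. Lemma 5.2 then gives the result for $A$ large enough. Enlarge $A$ so that $\varepsilon_n\ge1$ for $n\le n_0$. For those $n$ the band is $[0,1]$, and (3.1) is immediate. □

**Proof of Theorem 3.6.** We first compare the observed laws with parameters $(\rho,\zeta)$ and $(\rho,\zeta')$. Let $p_i$ be the conditional mean of $\Theta_i$ given the observations $0,\dots,i$, with $p_{-1}=0$. The next observation has conditional $Q$-density $1+\rho p_i\bar\chi_\zeta$, and
$$p_{i+1}=\frac{\rho p_i+\bar\chi_\zeta}{1+\rho p_i\bar\chi_\zeta},$$
where $\bar\chi_\zeta$ is evaluated at that observation. For $\rho\le1/2$ and $|\bar\chi_\zeta|\le1/4$, this map has Lipschitz constant at most $2/3$ in $p_i$ and at most $2$ in $\bar\chi_\zeta$.

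By (4.1) and (4.2), $\|\bar\chi_\zeta-\bar\chi_{\zeta'}\|_\infty\le c|\zeta-\zeta'|$. So along every observed path the two filters differ by at most $c|\zeta-\zeta'|$. The two conditional densities then differ by at most $c\rho|\zeta-\zeta'|$, and both are at least $7/8$. By the chain rule, the Kullback–Leibler divergence between the two laws of the sample is at most
$$cn\rho^2(\zeta-\zeta')^2.\tag{5.5}$$

Take $P=P_{\rho,\zeta,\zeta}$ and $\epsilon=c_0\min\{1,1/(\rho\sqrt n)\}$, with $c_0\le1/2$ small. We choose a second law $P'$ as follows.

- If $\zeta\ge\epsilon$, let $P'=P_{\rho,\zeta,\zeta/2}$. By Lemma 4.1 it has the same observed law as $P$.
- If $\zeta<\epsilon$, let $P'=P_{\rho,2\epsilon,2\epsilon}$. By (5.5) and Pinsker's inequality, the laws of the sample are within $1/4$ in total variation when $c_0$ is small enough.

In both cases (4.1) shows that the two values of $S(t)$ differ by at least $c\max\{\zeta,\epsilon\}$. Under $P$, the interval $I_n$ contains both values with probability at least $1-\frac18-\frac18-\frac14=\frac12$. By Lemma 4.1,
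$$\max\{\zeta,\epsilon\}\ge c\min\{1,(\Delta+n^{-1/2})/\phi\}.$$
For $\zeta=0$ we have $\kappa_2=0$ and $f_0(t,v)=e^{-t-v}$. The censoring times are then iid and independent of the lifetimes. □

**Proof of Theorem 3.7.** Consider the kernel sums $(nh^d)^{-1}\sum_iU_i$ that estimate the six functions in A3. By Taylor's formula and the symmetry of $k$, their biases are uniformly $O(h^2)$.

Assumption A3 also gives $EU_0^2\le ch^d$ and $|\operatorname{Cov}(U_0,U_j)|\le ch^{2d}$ for $j\ne0$. Since $h^d\log n\to0$, Lemma 5.1 applies with $\nu=ch^d$ for large $n$. Take $q=4d+6$ and $z=q\log n$, on a net of mesh $n^{-4}$ in $\Omega\times[0,\tau]$ with $O(n^{4d+4})$ points. By A4 and the Borel–Cantelli lemma, almost surely the stochastic errors on the net are eventually at most $c\sqrt{\log n/(nh^d)}$.

The Lipschitz property of $k$ extends this bound to all $x$. Monotonicity in $t$ and the bounded density of $Y_0$ extend it to all $t$. Each extension costs $O(n^{-2})$. Dividing by the estimate of $l\ge a$, we obtain
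$$\sup_{x\in\Omega}\mathcal E_n(x)\le cr_n$$
for all large $n$, almost surely. Since $r_n\to0$, Lemma 5.2 completes the proof. □

**Proof of Corollary 3.8.** The inclusion follows from $S_n^-\le S\le S_n^+$. Let $e=6(\Delta(x)+\varepsilon_n)/\phi(x)$, so that $S_n^\pm$ are within $e$ of $S$ on $[0,\sigma]$.

Suppose that $e<f_0^2$. The lower bound on the density gives $S_n^-(t|x)>1-p$ for $t<\xi_p(x)-e/f_0$. It also gives $S_n^+(\xi_p(x)+e/f_0\,|\,x)\le1-p$. So the width is at most $2e/f_0$. If $e\ge f_0^2$, the width is at most $\sigma\le\sigma e/f_0^2$. □
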